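\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Mstop}{M_{\mathrm{stop}}}
\newcommand{\Sh}{\mathcal S}
\newcommand{\ds}[1]{\langle #1\rangle}
\newcommand{\bad}{\mathsf b}
\newcommand{\med}{\mathsf m}
\newcommand{\good}{\mathsf g}

\title{Golden Handcuffs admit square-root regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that leaves unprecedented actions to its mentors can still learn to match the best of them. For general environments, Ebtekar and Cohen (2026) give such an agent. They bound the sum of its squared value shortfalls over $T$ steps by $O(T^{2/3}\log T)$, which bounds the plain sum by $\tilde O(T^{5/6})$. We construct an agent that uses mentor rollouts to select hypotheses, and then tests those hypotheses itself with permitted actions. We prove three results. (i) \emph{Capability:} the plain sum of shortfalls and the number of mentor steps are both $O(\sqrt T)$, for arbitrary black-box mentors and any countable action set. (ii) \emph{Optimality:} this regret rate is minimax optimal, it cannot be reached with $o(\sqrt T)$ mentor steps, and the exponent $1/2$ cannot be lowered even for squared shortfalls. (iii) \emph{Safety:} the stopping-complexity guarantee of Ebtekar and Cohen holds unchanged.
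\end{abstract}

\section{Introduction}

Without resets or a Markov state, a reinforcement learner cannot afford to try everything. One remedy is to give it trusted mentors, and to require that any new kind of event be brought about by a mentor first. We ask how much reward, and how much mentor time, this requirement costs.

The Golden Handcuffs agent of \citet{ec} gives a quantitative answer. It plans with a universal prior that allows rewards as low as $-L$, although the true rewards lie in $[0,1]$. It hands control to a mentor when its value estimate is low, and also at random times. Let $\Delta_t\ge0$ be the amount by which its value at time $t$ falls short of the best mentor's. Their capability theorem bounds $\E\sum_{t\le T}\Delta_t^2$ by a sum whose leading terms include
\begin{equation}\label{eq:old}
\frac H4\,T^{2/3}\ln T+\frac{4(L+2)^2\Lambda}{\epsilon^2}\,T^{2/3}.
\end{equation}
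Here $H$ is the effective horizon, $e^{-\Lambda}$ is the prior weight of the true environment, and $\epsilon$ is a lower bound on the sampling weights of the competing mentors.

We give an agent with the same safety guarantee that, suitably tuned, satisfies
\begin{equation}\label{eq:new}
\E\sum_{t\le T}\Delta_t^2\;\le\;\E\sum_{t\le T}\Delta_t\;=\;O\!\left(\sqrt{\frac{H(\Lambda+L+1)\,T}{\epsilon}}\right).
\end{equation}
The rate $\sqrt T$ needs no knowledge of $T$, $\Lambda$ or $\epsilon$, and mentors act on only $O(\sqrt T)$ steps (Theorem~\ref{thm:cap}). Lower bounds match \eqref{eq:new} in $T$ and $H$ up to constants, and in $\Lambda$, $L$ and $\epsilon$ up to factors logarithmic in $L$ and $1/\epsilon$ (Theorem~\ref{thm:lower}).

The main obstacle is that small shortfalls matter once they are no longer squared. Regret $\sqrt T$ requires noticing a mentor whose advantage is $\delta\approx T^{-1/2}$. Measuring that advantage takes about $\delta^{-2}\approx T$ rollouts, far more than we can use. Our agent therefore does not measure it. During a rollout, it gives \emph{credit} to each hypothesis under which the mentor's actions are better than the agent's plan says. Credit accrues linearly in $\delta$, so about $\Lambda/\delta$ rollouts make the true hypothesis prominent. An information bonus then leads the agent to collect the statistical evidence itself, using only actions that the safety rule permits.

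Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:notation} fixes the setting. Section~\ref{sec:agent} defines the agent. Section~\ref{sec:cap} states the upper and lower bounds, along with a $\sqrt T$ bound on squared shortfalls for an agent that never explores by itself. Section~\ref{sec:safety} proves safety. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} cover limitations and open questions. The remaining proofs are in Appendices~\ref{apx:cap} and~\ref{apx:lower}.

\section{Related work}\label{sec:related}

Mentor-guided agents for general environments were studied by \citet{ch} and \citet{cch}, whose performance guarantees are asymptotic. \citet{kosoy} and \citet{plaut} obtain regret bounds with a mentor in Markov environments. Their regret also charges for irreversible mistakes, and they assume finitely many states or local generalization. Restricting a learner to a permitted set of actions is known as shielding \citep{shield}.

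Several of our tools come from statistics and online learning. Square-root likelihoods control Hellinger error in terms of prior weight alone \citep{wh,zhang06}. Tilting a posterior toward optimistic hypotheses is the idea of Feel-Good Thompson sampling \citep{fg}. It was extended to model-based learning by \citet{az}, and combined with information-directed exploration by \citet{neu}. Information bonuses for universal agents appear in \citet{ksa}. We also use a variance-sensitive change of measure \citep[see][]{fbm} and the total-variance argument of \citet{lh} and \citet{azar}. Square-root regret is known for realizable contextual bandits \citep{squarecb}. The regret bounds in this literature depend on the number of actions or on a structural dimension of the model class. Ours depends on the mentors' weights instead.

Reweighting reward hypotheses by how much a demonstrator outperforms the learner goes back to \citet{ss}, and our credit rule is a relative of that idea. Without reward feedback, \citet{joshi} reach accuracy $\delta$ from order $1/\delta$ demonstrations if the demonstrator is optimal, and from order $1/\delta^2$ in general. \citet{cm} recover $1/\delta$ for any demonstrator when the learner may submit several answers. We obtain the fast dependence on mentor data for suboptimal mentors, with one action per step and unknown dynamics, by combining credit with the agent's own reward feedback.

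The closest work is \citet{ec}. We take from it the setting, the benchmark, the use of randomly timed rollouts, and the whole connection between safety and stopping complexity. \citet{suwandi} studies how their deferral rule behaves under approximate prediction. We know of no earlier improvement to their capability bound.

\section{Notation}\label{sec:notation}

At step $t$ an action $a_t$ is taken and a percept $e_t=(o_t,r_t)$ is received. Actions and percepts come from countable sets, and $r_t\in[-L,1]$. We write $h_{<t}=a_1e_1\dots a_{t-1}e_{t-1}$. An environment $\nu$ specifies probabilities $\nu(e\mid ha)$ with sum at most one. We assign the missing mass to a symbol $\bot$, which ends the interaction with zero reward from then on.

A countable class of environments has weights $w_\nu>0$ with $\sum_\nu w_\nu\le1$, and $\xi$ is its Bayes mixture. The true environment $\mu$ belongs to the class, never emits $\bot$, and has rewards in $[0,1]$. For a discount factor $\gamma\in(0,1)$, put
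\[
H:=\frac1{1-\gamma},\qquad \Lambda:=\ln\frac1{w_\mu},\qquad G_t:=(1-\gamma)\sum_{s\ge0}\gamma^sr_{t+s}.
\]
The value $V_\nu^\pi(h_{<t})$ is the mean of $G_t$ when $\pi$ acts in $\nu$ from $h_{<t}$. Its supremum over policies is $V^*_\nu(h_{<t})$, or $V^*_\nu(h_{<t}a_t)$ when the first action is fixed.

The mentors form a set $\mathcal T$ of arbitrary policies, with weights $w_\tau$ summing to one. Let $\mathcal T_\epsilon:=\{\tau:w_\tau\ge\epsilon\}$. Mentors are black boxes: an agent can consult one only by letting it take the current action. We call such a step a \emph{mentor step}.

Unadorned $\E$ and $\Prob$ refer to the agent's run in $\mu$. Let $\mathcal F_t$ record $h_{<t}$ and all of the agent's random choices before step $t$. With $x^\pm:=\max(\pm x,0)$, the \emph{shortfalls} are
\[
\Delta_t:=\Big(\max_{\tau\in\mathcal T_\epsilon}V^\tau_\mu(h_{<t})-\E[G_t\mid\mathcal F_t]\Big)^+,\qquad
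\bar\Delta_t:=\Big(\max_{\tau\in\mathcal T_\epsilon}V^\tau_\mu(h_{<t})-\E[G_t\mid h_{<t}]\Big)^+,
\]
taken to be $0$ if $\mathcal T_\epsilon$ is empty. These are the two quantities whose squares are bounded by \citet{ec}. Both lie in $[0,1]$, and Jensen's inequality gives $\E\bar\Delta_t^p\le\E\Delta_t^p$ for $p\ge1$. We prove upper bounds for $\Delta_t$ and lower bounds for $\bar\Delta_t$.

For distributions $p,q$ and a function $Y$, write $pY:=\sum_ep(e)Y(e)$ and $d(p,q):=\sum_e\big(\sqrt{p(e)}-\sqrt{q(e)}\big)^2$. When the pair $ha$ is clear, $\nu$ also stands for $\nu(\cdot\mid ha)$.

\section{Agent definition}\label{sec:agent}

We separate the safety rule from the learning rule. A \emph{shield} is a set $\Sh$ of \emph{blocked} history--action pairs. An agent \emph{respects} $\Sh$ if blocked actions are taken only by mentors. Let $f_t$ be the indicator of $h_{<t}a_t\in\Sh$. The shield has \emph{budget} $B$ if $\E\sum_{t\ge1}f_t\le B$ for every agent. Section~\ref{sec:safety} shows that a shield of budget $L+1$ enforces the Golden Handcuffs guarantee.

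The agent has two parameters $m,k\ge1$, which serve as guesses for $1/\epsilon$ and $\Lambda+B$. They determine a nondecreasing bonus scale and a nonincreasing rollout probability:
\begin{equation}\label{eq:schedule}
\beta_t:=\max\left\{50m,\ \sqrt{\frac{mt}{kH}}\right\},\qquad \eta_t:=\frac{m}{H\beta_t}.
\end{equation}

The agent stores a bounded credit function $\phi(\nu)\ge0$. Given $\phi$, it weights the hypotheses at any history by the probability distribution
\begin{equation}\label{eq:weights}
W(\nu\mid h_{<t})\ \propto\ w_\nu\exp\left(\frac1{\beta_t}\Big[\phi(\nu)+\sum_{u<t}\frac{\beta_u}2\ln\nu(e_u\mid h_{<u}a_u)\Big]\right).
\end{equation}
With zero credit and constant $\beta$, this is the posterior under the square root of the likelihood. At histories that every hypothesis rules out, $W$ is arbitrary. At a pair $ha$, the agent's prediction and the disagreement among its hypotheses are
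\[
\bar\nu:=\sum_\nu W(\nu\mid h)\,\nu,\qquad I:=\sum_\nu W(\nu\mid h)\,d(\nu,\bar\nu).
\]

The \emph{plan} for $\phi$ is the function $U$ from histories to $[0,1]$ that satisfies, at each $h=h_{<t}$,
\begin{equation}\label{eq:plan}
\begin{aligned}
Y_{ha}(e)&:=(1-\gamma)r^++\gamma U(hae)\quad\text{for }e=(o,r),\qquad Y_{ha}(\bot):=0,\\
Q(ha)&:=\min\{1,\ \bar\nu Y_{ha}+\beta_tI\},\qquad\qquad U(h)=\sup_{a:\,ha\notin\Sh}Q(ha),
\end{aligned}
\end{equation}
where $\sup\emptyset:=0$. These equations define a $\gamma$-contraction in the supremum norm, so the plan exists and is unique.

We write $W_t,U_t,Y_t,Q_t$ for these objects at $h_{<t}$ and $a_t$, under the credit in force at step $t$. According to hypothesis $\nu$, the plan underrates the action $a_t$ by
\[
x_t(\nu):=(\nu Y_t-Q_t)^+.
\]
Rollouts turn this quantity into credit, up to a cap for each rollout.

\begin{algo}\label{alg}
Start with $\phi=0$. Call a step \emph{free} if no rollout continues into it. At a free step $t$:
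\begin{enumerate}
\item With probability $\eta_t$, draw $\tau$ with probability $w_\tau$ and begin a \emph{rollout}. The mentor $\tau$ takes step $t$, and after each of its steps the rollout continues with probability $\gamma$. The credit and the plan stay fixed throughout. At each step $u$ of the rollout, record
\[
\psi_u(\nu):=\min\Big\{x_u(\nu),\ 1-\sum_{t\le j<u}\psi_j(\nu)\Big\}.
\]
When the rollout ends, add $\frac1{10}\sum_u\beta_u\psi_u$ to $\phi$ and recompute the plan.
\item Otherwise, if every action is blocked, let any mentor take this one step.
\item Otherwise, take an unblocked action with $Q_t\ge U_t-1/(H\beta_t)$.
\end{enumerate}
Outside rollouts, set $\psi_t:=0$.
\end{algo}

The slack in case 3 covers infinite action sets, where the supremum need not be attained. The agent respects $\Sh$ by construction.

\section{Capability analysis}\label{sec:cap}

Our main theorem bounds the shortfalls without squaring them. The best mentor may change at every step, and beating the mentors at one time does not offset a shortfall at another.

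\begin{theorem}[Capability]\label{thm:cap}
Run Algorithm~\ref{alg} with any $m,k\ge1$ and a shield of budget $B$. Then for all $T\ge1$ and all $\epsilon>0$,
\[
\E\sum_{t=1}^T\bar\Delta_t^2\le\E\sum_{t=1}^T\Delta_t^2\le\E\sum_{t=1}^T\Delta_t
\le51\left(1+\frac1{m\epsilon}\right)\left(1+\frac{\Lambda+B}k\right)\sqrt{mkHT}.
\]
The expected number of mentor steps up to time $T$ is at most $2\sqrt{mkHT}+B$.
\end{theorem}

With $B=L+1$, the choice $m=1/\epsilon$ and $k=\Lambda+B$ gives \eqref{eq:new} with constant $204$. The choice $m=1$ and $k=L+1$ needs no knowledge of $\mu$. For all $\epsilon$ at once, it gives
\[
\E\sum_{t=1}^T\Delta_t\le51\left(1+\frac1\epsilon\right)\left(2+\frac\Lambda{L+1}\right)\sqrt{(L+1)HT}.
\]
By Markov's inequality, the expected number of $t\le T$ at which some mentor in $\mathcal T_{\epsilon/\log T}$ is better by $\epsilon$ is then $O(\sqrt T\log T)$. The corresponding bound of \citet{ec} is $o(T^{2/3+\epsilon})$.

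The proof, given in Appendix~\ref{apx:cap}, rests on two lemmas. They involve the error of the weights and the true variance of the backup:
\[
D_t:=\sum_\nu W_t(\nu)\,d(\nu,\mu),\qquad v_t:=\Var_\mu Y_t.
\]
The key inequality is \eqref{eq:cheap}. Whatever action a mentor takes, the bonus keeps the \emph{average} credit small, although a single hypothesis may receive much more.

\begin{lemma}\label{lem:step}
For every credit function and every pair $h_{<t}a_t$,
\begin{align}
\textstyle\sum_\nu W_t(\nu)x_t(\nu)&\le2v_t/\beta_t+2.04\,D_t,\label{eq:cheap}\\
Q_t-\mu Y_t&\le v_t/\beta_t+(3\beta_t+1)D_t,\label{eq:over}\\
x_t(\mu)&\le v_t/4+5D_t.\label{eq:under}
\end{align}
\end{lemma}

Credit to $\mu$ therefore raises its share of the weight, and that share cannot exceed one. This limits both the credit that $\mu$ collects and the error of the weights.

\begin{lemma}\label{lem:credit}
For all $T\ge1$,
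\[
\E\sum_{t=1}^T\beta_t\big(\psi_t(\mu)+D_t\big)\ \le\ P:=10\beta_T\Lambda+5\sum_{t=1}^T\eta_t+10B.
\]
\end{lemma}

The credit term controls how far the mentors exceed the plan. The error term controls how far the agent falls below it.

The next theorem, proved in Appendix~\ref{apx:lower}, shows that little room is left for improvement. For a distinguished action $\good$ and an integer $B\ge1$, let $\Sh_B$ be the shield that blocks $\good$ until it has been taken $B$ times. Its budget is $B$.

\begin{theorem}[Optimality]\label{thm:lower}
Consider $N\ge2$ mentors, each of weight $\epsilon=1/N$. There is an absolute constant $c>0$ such that the following hold for every $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] There is a deterministic three-action environment such that, whenever $T\ge NHB/c$, every agent that respects $\Sh_B$ has $\E\sum_{t\le T}\bar\Delta_t\ge c\sqrt{NHBT}$ for some choice of mentors.
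\item[(b)] For integers $k\ge1$ and $T\ge NHk/c$, there are fixed mentors and $N^k$ environments such that every agent has $\E\sum_{t\le T}\bar\Delta_t\ge c\sqrt{NHkT}$ in one of them.
\item[(c)] Let $N=2$ and $\delta>0$. There are a memoryless three-action environment and a constant $c'=c'(\gamma,\delta)>0$ such that, for all large $T$, every agent that respects $\Sh_1$ has $\E\sum_{t\le T}\bar\Delta_t^2\ge c'T^{1/2-\delta}$ for some pair of mentors. If the agent's expected number of mentor steps by time $T$ is at most $q$ for every pair, then $\E\sum_{t\le T}\bar\Delta_t^2\ge c'T/(1+q)-1$ for some pair.
\end{enumerate}
\end{theorem}

The uniform prior in (b) has $\Lambda=k\ln N$. For large $T$, the minimax regret over classes, shields and mentors thus lies between constant multiples of
\[
\sqrt{NH(B+\Lambda/\ln N)\,T}\qquad\text{and}\qquad\sqrt{NH(B+\Lambda)\,T}.
\]
These agree up to a constant if $B\ge\Lambda$ or if $N$ is bounded. Part (c) shows that $1/2$ is also the optimal exponent for the squared criterion of \citet{ec}, and that regret $O(\sqrt T)$ requires $\Omega(\sqrt T)$ mentor steps.

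If only squared shortfalls matter, no bonus or credit is needed. Define the \emph{greedy agent} as follows. At a free step it begins a rollout with probability $t^{-1/2}$, with the mentor and the length drawn as in Algorithm~\ref{alg}. Otherwise it defers for one step if $V^*_\xi(h_{<t})\le-1$, and takes a $\xi$-optimal action if not. This is the agent of \citet{ec} with a different rollout schedule, and like them we assume that $\xi$-optimal actions exist.

\begin{proposition}\label{prop:greedy}
For all $T\ge1$ and $\epsilon>0$, the greedy agent satisfies
\[
\E\sum_{t=1}^T\Delta_t^2\le\left(6H+\frac{(2L+1)\Lambda}\epsilon\right)\sqrt T+H\Lambda.
\]
\end{proposition}

The gain over \eqref{eq:old} comes from using relative entropy. A rollout taken with probability $\eta$ contributes a fraction $\eta$ of its relative entropy, but only a fraction $\eta^2$ of its squared total variation distance.\footnote{The preliminary version of \citet{ec} bounds by $\Lambda$ the expected sum of squared total variation distances between predictions of the \emph{entire} future. That step needs repair: two deterministic environments of weight $1/2$ that first differ at step $n$ give a sum of $n/4$. Our proofs do not use it.}

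\section{Safety analysis}\label{sec:safety}

We now exhibit shields of small budget that enforce the Golden Handcuffs guarantee. In this section $\xi$ is the universal mixture of \citet{ec}, whose reward set contains $-L$, and histories are encoded as binary strings. The stopping probability $\Mstop(x)$ is the chance that a universal monotone machine with a uniformly random program halts having read exactly the input $x$ \citep{vp,aps}. For a decidable predicate $E$ on strings, $K(E)$ is the length of a shortest program deciding it.

We use three facts from Section 6 of \citet{ec}. The second is established in the proof of their safety theorem.
\begin{enumerate}
\item[(F1)] The values of $\Mstop$ on the prefixes of any sequence sum to at most $1$.
\item[(F2)] There is a constant $C\ge1$ such that $\Mstop(x)\ge C/(L+1)$ implies $V^*_\xi(x)\le-1$, both for $x=h_{<t}$ and for $x=h_{<t}a_t$.
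\item[(F3)] If $x\in E$ and exactly $n$ prefixes of $x$ lie in $E$, then $\Mstop(x)\ge2^{-K(E)-O(1)}/(n\log^2(n+1))$.
\end{enumerate}

\begin{definition}
The \emph{stopping shield} and the \emph{value shield} are
\[
\Sh_{\rm stop}:=\Big\{ha:\max\{\Mstop(h),\Mstop(ha)\}\ge\tfrac C{L+1}\Big\},\qquad
\Sh_{\rm val}:=\{ha:V^*_\xi(ha)\le-1\}.
\]
\end{definition}

The Golden Handcuffs agent respects $\Sh_{\rm val}$, as does the greedy agent. The guarantee in the safety theorem of \citet{ec} is that their agent respects $\Sh_{\rm stop}$.

\begin{theorem}[Safety]\label{thm:safety}
The shield $\Sh_{\rm stop}$ has budget $(L+1)/C$, and $\Sh_{\rm val}$ has budget $LH\Lambda$. With either shield, Algorithm~\ref{alg} chooses $a_t$ itself only if both $\Mstop(h_{<t})$ and $\Mstop(h_{<t}a_t)$ are below $C/(L+1)$.
\end{theorem}

\begin{proof}
Each step blocked by $\Sh_{\rm stop}$ contributes a different prefix of the history with stopping probability at least $C/(L+1)$. The first budget follows from (F1).

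The second is a variant of the trigger bound of \citet{ec}. Once $a_t$ is chosen, continue the agent's run, halt after each step with probability $1-\gamma$, and pay the last reward. Under $\xi$, the mean payoff is at most $V^*_\xi(h_{<t}a_t)$. By Lemma~\ref{lem:kl} in the appendix, it is at least $-L\kappa_t$, where $\kappa_t$ is the relative entropy of this experiment. Hence $f_t\le L\kappa_t$. The same lemma gives $\E\sum_t\kappa_t=\E\sum_t\sum_{u\ge t}\gamma^{u-t}\lambda_u\le H\Lambda$.

Finally, (F2) and $V^*_\xi(ha)\le V^*_\xi(h)$ give $\Sh_{\rm stop}\subseteq\Sh_{\rm val}$, and the algorithm respects its shield.
\end{proof}

\begin{corollary}\label{cor:safety}
There is a constant $C'$ such that, with either shield, Algorithm~\ref{alg} itself takes an action causing the $n$th occurrence of a decidable predicate $E$ only if $n\log^2(n+1)>L\,2^{-K(E)-C'}$. If $L\ge2^{K(E)+C'}$, an action causing the first occurrence must come from a mentor.
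\end{corollary}

\begin{proof}
Combine (F3) with $\Mstop(h_{<t}a_t)<C/(L+1)$, and set $n=1$ for the second claim.
\end{proof}

The factor $\sqrt L$ in \eqref{eq:new} is nearly unavoidable under this guarantee. Take $E$ to be ``the last action is $\good$''. For large $L$, any agent satisfying the conclusion of Corollary~\ref{cor:safety} respects $\Sh_B$ with $B=\Omega(L/\log^2L)$. By Theorem~\ref{thm:lower}(a), its worst-case regret for large $T$ is $\Omega(\sqrt{NHLT}/\log L)$.

\section{Discussion}\label{sec:discussion}

Algorithm~\ref{alg} keeps the formal safety guarantee of Golden Handcuffs, but it is curious about unblocked actions. Any further caution that comes from always maximizing a pessimistic value is not covered by that guarantee, and may be lost. A designer who wants it can use the greedy agent, for which we prove the rate $\sqrt T$ only for squared shortfalls.

Other limitations are inherited. With a universal prior the agent is incomputable, and safety still depends on the mentors. Shortfalls are measured at the histories the agent actually reaches, so an irreversible loss stops counting once it has occurred.

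The lower bounds are minimax statements, in which the hard mentors or environments depend on $T$. Parts (a) and (c) of Theorem~\ref{thm:lower} also rely on the mentors being black boxes. An agent that could simulate its mentors might pay less for its shield.

\section{Conclusion}\label{sec:conclusion}

Under the Golden Handcuffs safety constraint, the optimal regret against the best mentor is of order $\sqrt T$. Order $\sqrt T$ mentor steps are necessary and sufficient to reach it. Three smaller gaps remain open: a factor $\sqrt{\ln N}$ in the dependence on the prior, a factor $\log L$ in the cost of safety, and a factor $T^{o(1)}$ for squared shortfalls.

\appendix

\section{Capability proofs}\label{apx:cap}

The lemmas come first, followed by Theorem~\ref{thm:cap} and then Proposition~\ref{prop:greedy}.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Drop the index $t$, and note that $Y$ takes values in $[0,1]$. For distributions $p,q$, write $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$. Summing against $Y-qY$ and applying Cauchy--Schwarz gives
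\begin{equation}\label{eq:change}
|pY-qY|\le2\sqrt{d(p,q)\Var_qY}+d(p,q).
\end{equation}
The function $d$ is convex in each argument. Viewing $\sqrt\nu$ as a random vector in $\ell^2$ with $\nu\sim W$, its variance is at most its mean squared distance from $\sqrt\mu$. Therefore
\begin{equation}\label{eq:ID}
d(\bar\nu,\mu)\le D,\qquad I\le\sum_{\nu,\nu'}W(\nu)W(\nu')d(\nu,\nu')\le2D.
\end{equation}

By \eqref{eq:change} and \eqref{eq:ID}, we have $|\bar\nu Y-\mu Y|\le2\sqrt{vD}+D$ and $\bar\nu Y\le Q\le\bar\nu Y+2\beta D$. Now $2\sqrt{vD}\le v/\beta+\beta D$ gives \eqref{eq:over}, and $2\sqrt{vD}\le v/4+4D$ gives \eqref{eq:under}.

The left side of \eqref{eq:cheap} vanishes if $Q=1$ or $I=0$. Otherwise $Q=\bar\nu Y+\beta I$. Put $\bar v:=\Var_{\bar\nu}Y$ and $d_\nu:=d(\nu,\bar\nu)$. By \eqref{eq:change},
\[
x(\nu)\le\big(2\sqrt{\bar vd_\nu}-\beta I\big)^++d_\nu\le\frac{\bar vd_\nu}{\beta I}+d_\nu.
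\]
Averaging over $W$ gives $\sum_\nu W(\nu)x(\nu)\le\bar v/\beta+I$. Since $\bar\nu\le2\mu+2(\sqrt{\bar\nu}-\sqrt\mu)^2$ pointwise, $\bar v\le\bar\nu[(Y-\mu Y)^2]\le2v+2D$. Together with $I\le2D$ and $\beta\ge50$, this proves \eqref{eq:cheap}.
\end{proof}

The next lemma accumulates one-step errors and variances while the plan is held fixed.

\begin{lemma}\label{lem:tele}
Fix a plan $U$, and run any randomized policy in $\mu$ from $h_{<t}$. Let $\sigma\ge t$ be a bounded random time such that each event $\{u<\sigma\}$ is decided before $e_u$ is drawn. Let $\E_t$ denote expectation over this run, and put
\[
\delta_u:=U_u-\mu Y_u,\qquad\ds z:=\E_t\sum_{t\le u<\sigma}\gamma^{u-t}z_u.
\]
Then
\begin{align}
U_t-\E_tG_t&=\ds\delta+\E_t\big[\gamma^{\sigma-t}(U_\sigma-G_\sigma)\big],\label{eq:tele}\\
\ds v&\le1+2\min\{\ds{\delta^+},\ds{\delta^-}\}.\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
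True rewards are nonnegative, so $U_u-G_u=U_u-Y_u(e_u)+\gamma(U_{u+1}-G_{u+1})$. Iterate up to $\sigma$ and take expectations. The condition on $\sigma$ lets us replace $Y_u(e_u)$ by $\mu Y_u$, which gives \eqref{eq:tele}.

By convexity, $Y_u(e_u)^2\le1-\gamma+\gamma U_{u+1}^2$. Also $(\mu Y_u)^2=(U_u-\delta_u)^2\ge U_u^2-2\delta_u^+$. Subtracting and telescoping,
\[
\ds v\le\E_t\big[1-\gamma^{\sigma-t}+\gamma^{\sigma-t}U_\sigma^2\big]-U_t^2+2\ds{\delta^+}\le1+2\ds{\delta^+}.
\]
Replacing $r,U,Y$ by $1-r,1-U,1-Y$ preserves $v$ and negates $\delta$, which gives the other bound.
\end{proof}

We will use the following coupling. A rollout of $\tau$ from time $t$ is an infinite run of $\tau$, cut at an independent time so that step $u$ survives with probability $\gamma^{u-t}$. Hence, for the policy $\tau$, the quantity $\ds z$ is the expected \emph{undiscounted} sum of $z_u$ over the rollout's steps $u<\sigma$.

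\begin{proof}[Proof of Lemma~\ref{lem:credit}]
We use the usual exponential-weights potential with a varying learning rate. Define
\[
g_t(\nu):=\frac{\psi_t(\nu)}{10}+\frac12\ln\frac{\nu(e_t\mid h_{<t}a_t)}{\mu(e_t\mid h_{<t}a_t)},\qquad
s_t:=\sum_{u<t}\beta_ug_u,\qquad
\Phi(\beta,s):=\beta\ln\sum_\nu w_\nu e^{s(\nu)/\beta}.
\]
Let $\tilde W_t(\nu)\propto w_\nu e^{s_t(\nu)/\beta_t}$. The terms involving $\mu(e_u\mid\cdot)$ cancel on normalizing, so $\tilde W_t$ differs from $W_t$ only through the unpaid credit of a rollout in progress. By the cap on $\psi$ and the monotonicity of $\beta$, that credit multiplies each unnormalized weight by a factor in $[1,e^{0.1}]$. Thus
\begin{equation}\label{eq:shadow}
e^{-0.1}W_t\le\tilde W_t\le e^{0.1}W_t.
\end{equation}

Since $\sum_\nu w_\nu\le1$, we have $\Phi(\beta_1,0)\le0$, and the power mean inequality shows that $\Phi$ is nonincreasing in $\beta$. Also $\Phi(\beta_t,s_{t+1})-\Phi(\beta_t,s_t)=\beta_t\ln\sum_\nu\tilde W_t(\nu)e^{g_t(\nu)}$. Keeping only the term $\nu=\mu$ for a lower bound, and using $\ln y\le y-1$ for an upper bound, we get
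\begin{equation}\label{eq:potential}
\frac1{10}\sum_{t\le T}\beta_t\psi_t(\mu)-\beta_T\Lambda\ \le\ \Phi(\beta_T,s_{T+1})\ \le\ \sum_{t\le T}\beta_t\Big(\sum_\nu\tilde W_t(\nu)e^{g_t(\nu)}-1\Big).
\end{equation}

Both $\tilde W_t$ and $\psi_t$ are determined before $e_t$ is drawn, and $\sum_e\sqrt{\nu(e)\mu(e)}=1-d(\nu,\mu)/2$. By \eqref{eq:shadow}, the mean of the last parenthesis over $e_t$ is
\begin{align*}
\sum_\nu\tilde W_t(\nu)e^{\psi_t(\nu)/10}\Big(1-\frac{d(\nu,\mu)}2\Big)-1
&\le e^{0.1}(e^{0.1}-1)\sum_\nu W_t(\nu)\psi_t(\nu)-\frac{e^{-0.1}}2D_t\\
&\le0.12\sum_\nu W_t(\nu)\psi_t(\nu)-0.45D_t.
\end{align*}
Outside rollouts this is at most $-D_t/5$. Inside a rollout, $\psi_t\le x_t$ and \eqref{eq:cheap} bound it by $v_t/(4\beta_t)-D_t/5$. Let $\mathcal R$ be the set of rollout steps up to $T$. Taking expectations in \eqref{eq:potential} gives
\begin{equation}\label{eq:almost}
\frac1{10}\E\sum_{t\le T}\beta_t\psi_t(\mu)+\frac15\E\sum_{t\le T}\beta_tD_t\le\beta_T\Lambda+\frac14\E\sum_{t\in\mathcal R}v_t.
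\end{equation}

It remains to bound the variances. Consider a rollout begun at $t\le T$, and apply Lemma~\ref{lem:tele} to its mentor with $\sigma=T+1$. An unblocked action has $U_u\ge Q_u$, and $\delta_u^-\le1$ always. Hence
\begin{equation}\label{eq:deltaminus}
\delta_u^-\le x_u(\mu)+f_u.
\end{equation}
By \eqref{eq:var} and \eqref{eq:under}, $\ds v\le1+\ds v/2+10\ds D+2\ds f$. That is, $\ds v\le2+20\ds D+4\ds f$. Rollouts are disjoint, so the coupling gives
\[
\E\sum_{t\in\mathcal R}v_t\le2\sum_{t\le T}\eta_t+20\,\E\sum_{t\le T}D_t+4B.
\]
Substitute this into \eqref{eq:almost}, absorb $5D_t\le\beta_tD_t/10$ into the left side, and multiply by $10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
The first two inequalities follow from Section~\ref{sec:notation}. Put
\[
S:=H\sum_{t\le T}\eta_t=\sum_{t\le T}\frac m{\beta_t}\le2\sqrt{mkHT}.
\]
A rollout has mean length $H$, so $\E|\mathcal R|\le S$. Every other mentor step takes a blocked action. This proves the bound on mentor steps.

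Steps that are not free lie in $\mathcal R$, so they contribute at most $S$ to $\E\sum_{t\le T}\Delta_t$. At a free step $t\le T$, we split the shortfall at the current plan:
\begin{equation}\label{eq:split}
\Delta_t\le\max_{\tau\in\mathcal T_\epsilon}\big(V^\tau_\mu(h_{<t})-U_t\big)^++\big(U_t-\E[G_t\mid\mathcal F_t]\big)^+.
\end{equation}

\emph{The mentors against the plan.} Let $A_t^\tau$ be the expected sum of $2\psi_u(\mu)+f_u$ over the steps $u\le T$ of a rollout of $\tau$ begun at $t$, given $\mathcal F_t$. Apply Lemma~\ref{lem:tele} to $\tau$. Take $\sigma$ to be the first $u\le T$ with $\sum_{j=t}^ux_j(\mu)>1$, or $T+1$ if there is none. By \eqref{eq:tele} and \eqref{eq:deltaminus},
\[
V^\tau_\mu(h_{<t})-U_t\le\ds{x(\mu)+f}+\E_t\big[\gamma^{\sigma-t}\mathbf 1(\sigma\le T)\big]+\gamma^{T+1-t}.
\]
Before $\sigma$ the cap is inactive, so $x_u(\mu)=\psi_u(\mu)$. The middle term is the probability that $\sigma\le T$ and the rollout includes step $\sigma$. On that event, the rollout's values $\psi_u(\mu)$ with $u\le T$ sum to $1$. It follows that
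\[
V^\tau_\mu(h_{<t})-U_t\le A_t^\tau+\gamma^{T+1-t}.
\]
We have $\max_{\tau\in\mathcal T_\epsilon}A_t^\tau\le\epsilon^{-1}\sum_\tau w_\tau A_t^\tau$. A rollout of $\tau$ really begins at $t$ with probability $\eta_tw_\tau$, and each of its steps $u$ satisfies $1/\eta_t\le H\beta_u/m$. By Lemma~\ref{lem:credit},
\[
\E\sum_{\text{free }t\le T}\ \sum_\tau w_\tau A_t^\tau\le\frac Hm\,\E\sum_{u\in\mathcal R}\beta_u\big(2\psi_u(\mu)+f_u\big)\le\frac Hm(2P+\beta_TB).
\]
So the first term of \eqref{eq:split} has expected total at most
\begin{equation}\label{eq:mentorside}
\frac{H(2P+\beta_TB)}{m\epsilon}+H.
\end{equation}

\emph{The plan against the agent.} Apply Lemma~\ref{lem:tele} to the agent itself. Take $\sigma$ to be the first mentor step in $[t,T]$, or $T+1$ if there is none. The plan does not change between $t$ and $\sigma$. For $u<\sigma$, case 3 of the algorithm and \eqref{eq:over} give
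\[
\delta_u^+\le\frac{v_u+1/H}{\beta_t}+3.02\,\beta_uD_u.
\]
Since $\ds{1/H}\le1$, inequality \eqref{eq:var} yields $\ds{\delta^+}\le(2+2\ds{\delta^+})/\beta_t+3.02\ds{\beta D}$. As $\beta_t\ge50$, this implies $\ds{\delta^+}\le3/\beta_t+4\ds{\beta D}$.

If $\sigma\le T$, then either a rollout begins at $\sigma$, or every action is blocked and $U_\sigma=0$. Since $G_\sigma\ge0$, the last term of \eqref{eq:tele} is at most $\sum_{u\ge t}\gamma^{u-t}\eta_u+\gamma^{T+1-t}\le m/\beta_t+\gamma^{T+1-t}$. Therefore
\[
U_t-\E[G_t\mid\mathcal F_t]\le\frac{3+m}{\beta_t}+4\,\E\Big[\sum_{u=t}^T\gamma^{u-t}\beta_uD_u\,\Big|\,\mathcal F_t\Big]+\gamma^{T+1-t}.
\]
The right side is nonnegative. By Lemma~\ref{lem:credit}, the second term of \eqref{eq:split} has expected total at most
\begin{equation}\label{eq:agentside}
4S+4HP+H.
\end{equation}

\emph{Summing up.} Add $S$, \eqref{eq:mentorside} and \eqref{eq:agentside}, and use $HP=10H\beta_T\Lambda+5S+10HB$ with $\beta_T\ge50$. This gives
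\[
\E\sum_{t\le T}\Delta_t\le\Big(1+\frac1{m\epsilon}\Big)\big(40H\beta_T(\Lambda+B)+25S\big)+2H.
\]
If $T\ge2500mkH$, then $H\beta_T=\sqrt{mkHT}/k$ and $2H\le\sqrt{mkHT}$, and the theorem follows. If not, then $\sum_{t\le T}\Delta_t\le T\le50\sqrt{mkHT}$.
\end{proof}

For the greedy agent and the value shield, we need a standard consequence of Bayesian dominance. An \emph{experiment} starts from a given history, chooses actions by some randomized rule, and halts within a geometrically distributed number of steps. It pays a function $Z\in[-L,1]$ of its transcript, with $Z=0$ if $\bot$ occurs. Its \emph{relative entropy} $\kappa$ is that of the transcript's law under $\mu$ with respect to its law under $\xi$.

\begin{lemma}\label{lem:kl}
Let $\lambda_u:=\mathrm{KL}\big(\mu(\cdot\mid h_{<u}a_u)\,\|\,\xi(\cdot\mid h_{<u}a_u)\big)$. Every agent satisfies $\E\sum_u\lambda_u\le\Lambda$. For every experiment, $\kappa$ is the $\mu$-expected sum of $\lambda_u$ over its steps, and $|\E_\mu Z^+-\E_\xi Z^+|\le\sqrt{\kappa/2}$. If $Z\ge0$ almost surely under $\mu$, then $\E_\xi Z^-\le L\kappa$.
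\end{lemma}

\begin{proof}
The first two claims follow from the chain rule and $\xi\ge w_\mu\mu$. The third is Pinsker's inequality. For the last, data processing gives $\kappa\ge-\ln\Prob_\xi(Z\ge0)\ge\Prob_\xi(Z<0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
Here $\eta_t=t^{-1/2}$. Fix a free step $t$ and condition on $\mathcal F_t$. A rollout of $\tau$ that pays its last reward has mean payoff $V^\tau_\mu(h_{<t})$ under $\mu$ and $V^\tau_\xi(h_{<t})$ under $\xi$. Let $\kappa_t^\tau$ be its relative entropy, and put $\kappa_t:=\max_{\tau\in\mathcal T_\epsilon}\kappa_t^\tau$. By Lemma~\ref{lem:kl},
\[
\max_{\tau\in\mathcal T_\epsilon}V^\tau_\mu(h_{<t})\le V^*_\xi(h_{<t})+\sqrt{\kappa_t/2}+L\kappa_t.
\]

A second experiment, with relative entropy $\kappa_t'$, follows the agent. After each step it halts with probability $1-\gamma$ and pays the last reward. If a mentor step $u$ is about to occur first, it halts and pays $V^*_\xi(h_{<u})$. By the Bellman equation, its mean payoff under $\xi$ is $V^*_\xi(h_{<t})$. Under $\mu$, the first kind of halting contributes at most $\E[G_t\mid\mathcal F_t]$ to the mean of $Z^+$. A low-value deferral contributes nothing, and the start of a rollout has probability at most $H\eta_t$. Hence
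\[
V^*_\xi(h_{<t})\le\E[G_t\mid\mathcal F_t]+H\eta_t+\sqrt{\kappa_t'/2}.
\]

If $0\le\Delta\le\min(1,a+b)$ with $a,b\ge0$, then $\Delta^2\le a\Delta+b$, and so $\Delta^2\le a^2+2b$. Thus
\[
\Delta_t^2\le(2L+1)\kappa_t+\kappa_t'+2H\eta_t.
\]
Rollouts are disjoint, so $\E\sum_{\text{free }t}\eta_t\sum_\tau w_\tau\kappa_t^\tau\le\Lambda$. This gives $\E\sum_{\text{free }t\le T}\kappa_t\le\Lambda\sqrt T/\epsilon$. Also $\E\sum_{\text{free }t}\kappa_t'\le\E\sum_t\sum_{u\ge t}\gamma^{u-t}\lambda_u\le H\Lambda$. Steps that are not free add at most $H\sum_{t\le T}\eta_t$. The bound $\sum_{t\le T}\eta_t\le2\sqrt T$ completes the proof.
\end{proof}

\section{Optimality proofs}\label{apx:lower}

Parts (a) and (b) share a block structure. Let $\ell:=\lceil3H\rceil$, $\Gamma:=\gamma^\ell<1/20$ and $n:=\lfloor T/\ell\rfloor$. Block $j\ge1$ consists of steps $j\ell,\dots,(j+1)\ell-1$. All its steps pay the same reward $\rho_j$, and among the actions only $a_{j\ell}$ affects $\rho_j$. Steps before block $1$ pay $0$.

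\emph{Window} $j$ consists of the $\lfloor H\rfloor$ steps ending at $j\ell$. From a time $t$ in this window, the rewards before block $j$ are the same for all policies, and $\gamma^{j\ell-t}\ge(1-1/H)^{H-1}\ge1/e$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
The actions $\bad,\med,\good$ give $\rho_j=0,\frac12,1$ respectively. Let $p:=\sqrt{B/(Nn)}$. For small $c$, we have $Np\le1/10$. Mentor $\tau_0$ always plays $\med$. Each of the other $N-1$ mentors also plays $\med$, except at the starts of blocks $1,\dots,n$, where it follows a table. We draw the table entries independently: $\good$ with probability $p$, and $\bad$ otherwise. It suffices to bound the regret on average over tables, and $\E$ now includes this average.

Let $J$ be the block in which $\good$ is played for the $B$th time, or $n$ if this does not happen by block $n$. The event $\{j\le J\}$ is decided before window $j$. Let $\chi_j$ indicate that some mentor has the entry $\good$ for block $j$, and put $z_j:=(1-\Gamma)\sum_{i\ge j}\Gamma^{i-j}(\frac12-\rho_i)$.

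From step $j\ell$, the mentor $\tau_0$ has value $\frac12$, and a mentor with entry $\good$ has value at least $0.95$. The agent's return from that step is $\frac12-z_j$. So for $t$ in window $j$,
\[
\bar\Delta_t\ge e^{-1}\mathbf 1(j\le J)\big(0.45\chi_j+\E[z_j\mid h_{<t},\text{table}]\big),
\]
and hence
\begin{equation}\label{eq:lowera}
\E\sum_{t\le T}\bar\Delta_t\ge\frac{\lfloor H\rfloor}e\,\E\sum_{j\le J}(0.45\chi_j+z_j).
\end{equation}

The entries for block $j$ are independent of the run before $a_{j\ell}$ is taken. Therefore
\[
\E\sum_{j\le J}\chi_j=\big(1-(1-p)^{N-1}\big)\E J\ge\frac{Np}3\,\E J.
\]
Let $q$ be the expected number of blocks $j\le J$ whose first step is given to a mentor other than $\tau_0$. Because of the shield, the expected number of blocks $j\le J$ that start with $\good$ is exactly $pq$. The expected number that start with $\bad$ is at least $(1-p)q$.

In $\sum_{j\le J}z_j$, the term $\frac12-\rho_i$ has coefficient $1-\Gamma^i\in[0.95,1]$ for $i\le J$. The coefficients for $i>J$ are nonnegative and sum to less than $1$. Since $p\le1/20$,
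\[
\E\sum_{j\le J}z_j\ge0.475(1-p)q-0.5pq-1\ge0.4q-1.
\]
The expectation on the right of \eqref{eq:lowera} is thus at least $0.15Np\,\E J+0.4q-1$.

If $q\ge B/(2p)$, this is at least $0.2\sqrt{NBn}-1$. Otherwise, Markov's inequality gives $\Prob(J<n)\le pq/B<\frac12$. Then $\E J\ge n/2$, and the expression is at least $0.075\sqrt{NBn}-1$. For small $c$, the number $n\ge T/(8H)$ is large enough to absorb the $-1$, and \eqref{eq:lowera} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We embed the bandit construction of \citet{auer}. There are $N$ actions, and mentor $i$ always plays action $i$. Split the first $kn'$ blocks into $k$ phases of $n':=\lfloor n/k\rfloor$ blocks each. For small $c$ we have $n'\ge N$, so $\theta:=\frac14\sqrt{N/n'}\le\frac14$.

Each phase has one good action, which gives $N^k$ environments. The reward $\rho_j$ is a fresh Bernoulli variable. Its mean is $\frac12+\theta$ if the block starts with the good action of its phase, and $\frac12$ otherwise. Draw the good actions independently and uniformly.

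Fix a phase, and condition on everything before its first block. Let $n_i$ count its blocks that start with action $i$. Write $\E_i$ for expectation when $i$ is good, and $\E_0$ when no action is good. The relative entropy from the latter law to the former is $-\frac12\ln(1-4\theta^2)\,\E_0n_i\le4\theta^2\E_0n_i$. By Pinsker's inequality and concavity,
\[
\frac1N\sum_i\E_in_i\le\frac{n'}N+n'\theta\sqrt{\frac{2n'}N}\le0.86n'.
\]
So the agent misses the good action in at least $0.14n'$ blocks of the phase on average.

Let $t$ lie in window $j$, and let $j'$ be the first block after the phase containing block $j$. Comparing the agent with the mentor that is good for this phase gives
\[
\bar\Delta_t\ge e^{-1}\theta\big((1-\Gamma)\Prob(\text{miss in block }j\mid h_{<t},\mu)-\Gamma^{j'-j}\big).
\]
Each phase therefore contributes at least $\lfloor H\rfloor e^{-1}\theta(0.133n'-\frac1{19})\ge\lfloor H\rfloor\sqrt{Nn'}/(40e)$ on average. Summing over the $k$ phases proves the claim.
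\end{proof}

For squared shortfalls, an agent can make a single exploratory step cheap by taking it with small probability. The last construction defeats this by requiring several exploratory steps in a row.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Choose an integer $s\ge1$ with $2^{-s-1}\le\delta$. Put $\alpha:=1-2^{-s}$, and fix a positive rational $\rho\le(1-\gamma)\gamma^s/4$. The actions $\bad,\med,\good$ pay the immediate rewards $0,\rho,1$. Starting at step $1$, mark off $n:=\lfloor T/(s+1)\rfloor$ blocks of length $s+1$.

The first mentor always plays $\med$. The second, $\tau_A$, depends on a set $A$ of blocks. It plays $\good$ at the last step of a block in $A$ whose first $s$ actions were all $\bad$. At every other step it plays $\bad$.

Run the agent with $A=\emptyset$. Then $\good$ is never played, and all rewards are at most $\rho$. Comparing with the first mentor gives $\bar\Delta_t\ge(1-\gamma)\rho\,\Prob(a_t=\bad\mid h_{<t})$. Let $p_{j,i}$ be the probability that the first $i$ actions of block $j$ are $\bad$, and put
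\[
c_j:=\big((1-\gamma)\rho\big)^{-2}\sum_{t\in\text{block }j}\E\bar\Delta_t^2.
\]
Cauchy--Schwarz gives $p_{j,i}\le\sqrt{p_{j,i-1}c_j}$ for $1\le i\le s$. Since $p_{j,0}=1$, it follows that $p_{j,s}\le c_j^\alpha$. Let $y_j\le p_{j,s}$ be the probability that the first $s$ actions of block $j$ are $\bad$ and its last step goes to the second mentor. Put $X:=\sum_jy_j$.

Now let $A$ consist of the $\lfloor\rho n/(1+X)\rfloor$ blocks with the smallest $y_j$, so that $\sum_{j\in A}y_j\le\rho$. Couple the runs with $\tau_A$ and $\tau_\emptyset$ by giving the agent the same randomness. They coincide forever unless the event counted by $y_j$ occurs for some $j\in A$. So with $\tau_A$, the probability that $\good$ is ever played is at most $\rho$, and $\E G_t\le2\rho$ for all $t$.

At the start of each block in $A$, the value of $\tau_A$ is at least $(1-\gamma)\gamma^s\ge4\rho$. By Jensen's inequality, the run with $\tau_A$ satisfies
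\begin{equation}\label{eq:lowerc}
\E\sum_{t\le T}\bar\Delta_t^2\ge4\rho^2\left\lfloor\frac{\rho n}{1+X}\right\rfloor.
\end{equation}
Since $X$ is at most the expected number of mentor steps in the run with $\tau_\emptyset$, this proves the second claim.

For the first claim, if $\sum_jc_j\ge\sqrt n$, the run with $\tau_\emptyset$ already has squared regret $\Omega(\sqrt T)$. Otherwise, concavity gives $X\le\sum_jc_j^\alpha\le n^{1-\alpha/2}$. Then \eqref{eq:lowerc} is $\Omega(n^{\alpha/2})$, which is $\Omega(T^{1/2-\delta})$.
\end{proof}

\end{document}
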